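# Adversarial Examples in the Jumps of Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-RKHS-II (Zhou et al., 2021) adapts a ReLU network to a new task in closed form through its Neural Tangent Kernel (NTK), and was reported to resist standard attacks. However, the adapted model is discontinuous. It jumps whenever a ReLU switches, and its gradient does not record the jumps. In this paper, we ask how cheaply an adversary can exploit them. We consider fully-connected networks of any fixed depth in the kernel regime, with width $m$ and input dimension $d$. We prove that the smallest perturbation overturning a small margin $\gamma$ has norm $(C+o(1))\gamma^{3/2}\sqrt{m/d}$, with $C$ explicit, and that a one-step attack attains it. We also prove that 1) projected gradient descent needs a polynomially larger radius; and 2) an attack with $T\ll d$ score queries needs a radius $\sqrt{d/T}$ times larger. On a simple few-shot problem, there is a polynomial range of widths in which the model appears to have reached its large-width robustness but has not.

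## 1 Introduction

Optimization-based meta-learning trains a meta-model that can be adapted to a task from a few samples (Finn et al., 2017). Zhou et al. (2021) replace the iterative adaptation by kernel regression with the meta-model's NTK. They observe strong robustness to projected gradient descent (PGD) and to black-box attacks. Loo et al. (2022) report related PGD results for linearized ResNets.

Precise theories of finite-width NTK models measure robustness by the input gradient (Dohmatob & Bietti, 2022; Bombari et al., 2023). This leaves something out for ReLU networks. Their NTK contains the derivative of the ReLU, so the adapted model has a jump at every hidden unit. Each jump has size only about $1/m$, but in high dimension an adversary can choose which ones to cross. *Do the slopes or the jumps determine the distance to the nearest adversarial example?*

We show that at small margins the jumps do. Our contributions are:

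- We find the adversarial radius with its exact constant at every fixed depth, uniformly over meta-parameters near a Gaussian initialization. It scales as the $3/2$ power of the margin.
- We give an asymptotically optimal attack that costs a bounded number of passes through the network.
- We prove that $\ell_2$-PGD, $\ell_\infty$-PGD and query-limited attacks overestimate the radius by polynomial factors.

## 2 Preliminaries

### 2.1 The Meta-Model

Let $\sigma$ be the ReLU. The network has $L$ hidden layers of width $m$:
$$z^1=W^1x+b^1,\qquad z^h=A^h\sigma(z^{h-1})+b^h,\qquad f_\theta(x)=\sqrt{2/m}\,a^\top\sigma(z^L)+b^{L+1},$$
where $A^h=\sqrt{2/m}\,W^h$. The vector $\theta$ collects all $W^h$, all $b^h$ and $a$. At the initialization $\theta_0$, the weights are i.i.d. $N(0,1)$ and the biases are zero. The *gate* of a unit is $\mathbf 1\{z^h_j>0\}$. The NTK is $\Theta_\theta(x,x')=\langle\nabla_\theta f_\theta(x),\nabla_\theta f_\theta(x')\rangle$. As in backpropagation, all derivatives hold the gates fixed.

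### 2.2 Closed-form Adaptation

Let $x_1,\dots,x_n$ be the training inputs of a task and $x_0$ a test input. For classification, Zhou et al. copy the scalar $f_\theta$ to every class, so it cancels in the difference of two class scores. By their equation 5, this difference is
$$F_\theta(x)=\sum_{i=1}^nc_i\,\Theta_\theta(x,x_i),\qquad c=H^{-1}(I-e^{-tH})Y. \tag{1}$$
Here $H$ is the NTK matrix of the training inputs, $Y$ is the difference of the two label vectors, and $t\in(0,\infty]$. We study
$$\mathrm{rad}_\theta(\gamma)=\inf\{\|v\|:\ F_\theta(x_0+v)\le F_\theta(x_0)-\gamma\}.$$
When $\gamma=F_\theta(x_0)>0$, this is the distance to the nearest adversarial example.

### 2.3 Infinite-Width Quantities

Let $\Sigma^0$ be the Gram matrix of $x_0,\dots,x_n$. For $1\le h\le L$, let $\zeta^h\sim N(0,\Sigma^{h-1})$ and $\chi_i^h=\mathbf 1\{\zeta_i^h>0\}$. Following Jacot et al. (2018), define
$$\Sigma^h=2\mathbb E[\sigma(\zeta^h)\sigma(\zeta^h)^\top],\qquad \dot\Sigma^h=2\mathbb E[\chi^h\chi^{h\top}],$$
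$$\Theta^1=1+\Sigma^0,\qquad \Theta^{h+1}=1+\Sigma^h+\dot\Sigma^h\odot\Theta^h,\qquad \Pi^{L+1}=1,\qquad\Pi^h=\dot\Sigma^h\odot\Pi^{h+1},$$
where $1$ is the all-ones matrix. Let $\bar c$ be the vector $c$ computed from the limiting NTK $\Theta^{L+1}$.

## 3 Robustness of the Closed-form Adaptation

We first determine the radius and then analyze the standard attacks. All proofs are in the Appendix.

**Assumption 1.** The quantities $L$, $n$, $t$, $Y\ne0$ and $\eta>0$ are fixed, and $m\to\infty$. The inputs are deterministic unit vectors in $\mathbb R^d$ whose Gram matrix has a positive definite limit. Moreover,
$$m^\eta\le\gamma m\le m^{-\eta}\min(m,d).$$

We allow every meta-parameter in the ball
$$\mathcal B=\{\theta:\|\theta-\theta_0\|\le R\},\qquad R=m^{-\eta}\gamma^{3/2}\sqrt m.$$
If $\gamma\ge m^{-1/3+\eta}$, then $R\to\infty$. In that case $\mathcal B$ contains the outcome of any meta-training, adversarial or not, that moves the parameters a bounded distance.

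### 3.1 The Exact Radius

The exponent has a simple explanation. To lose a margin $\gamma$, the model must cross about $\gamma m$ jumps of the right sign. The $\gamma m$ smallest pre-activations have size about $\gamma$. Their input gradients are nearly orthogonal and have length about $\sqrt d$. Flipping them should therefore cost about $\gamma\sqrt{\gamma m/d}$.

To state the constant, take $\psi^h\sim N(0,\Pi^{h+1})$ and $\xi^h\sim N(0,1)$, independent of each other and of $\zeta^h$. Define
$$Q^h=\sum_{i=1}^n\bar c_i\Theta^h_{0i}\chi_i^h\psi_i^h+\nu_h\xi^h,\qquad \nu_1=0,\qquad \nu_{h+1}^2=2\mathbb E[\chi_0^h(Q^h)^2],$$
$$\Lambda=\sum_{h=1}^L\mathbb E\Big[\,|2\psi_0^hQ^h|^{3/2}\ \Big|\ \zeta_0^h=0\Big],\qquad \epsilon_*=\frac1\Lambda\sqrt{\frac{2\pi}{3}}\;\gamma^{3/2}\sqrt{\frac md}.$$
The variable $2\psi_0^hQ^h$ describes $m$ times a jump in layer $h$.

**Theorem 1.** *Under Assumption 1, fix $\tau\in(0,1)$. With probability tending to one,*
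$$(1-\tau)\epsilon_*\le\mathrm{rad}_\theta(\gamma)\le(1+\tau)\epsilon_*\qquad\text{for all }\theta\in\mathcal B.$$
*A single perturbation $v$, given by Algorithm 1 in the Appendix, proves the upper bound for all $\theta\in\mathcal B$. It also satisfies $\|v\|_\infty=O(\epsilon_*\sqrt{\log d/d})$.*

**Comparison with gradient sensitivity.** Put $\Gamma=1+\sqrt{d/m}$. The norm of $\nabla F_\theta(x_0)$ is of order $\Gamma$ (Lemma 10). A first-order measure, such as that of Bombari et al. (2023), would thus predict a radius of order $\gamma/\Gamma$. For model (1), this prediction is too large by a factor of order $\sqrt{\min(m,d)/(\gamma m)}$, which is $\gamma^{-1/2}$ when $m\le d$.

Other robustness results concern different objects. Allen-Zhu & Li (2020) treat a two-layer NTK with smoothed gates, and Hou (2026) studies the adversarial risk of NTK regression as the sample size grows.

**Connection with hyperplane tessellations.** The cost of flipping gates has been studied before. Allen-Zhu et al. (2019) bound the number of flips by the $2/3$ power of a weight perturbation. Dirksen et al. (2022) obtain lower bounds for random tessellations by crossing the hyperplanes nearest to a point. Our attack uses their idea. What we add is the signed effect of the flips on an NTK model, the interaction of all layers, the exact constant, and the separations below.

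### 3.2 Gradient-Based Attacks

We consider two forms of PGD (Madry et al., 2018), both started at $v_0=0$. In $\ell_2$-PGD, $v_{l+1}$ is the projection of $v_l-\alpha_l\nabla F_\theta(x_0+v_l)$ onto the ball of radius $\epsilon$. In $\ell_\infty$-PGD, the gradient is replaced by its sign and the ball by the cube $[-\epsilon/\sqrt d,\epsilon/\sqrt d]^d$. The steps $\alpha_l\ge0$ are arbitrary and may be adaptive, which covers normalized steps and decreasing losses of the score.

**Theorem 2.** *Under Assumption 1, with probability tending to one, every iterate satisfies $|F_\theta(x_0+v_l)-F_\theta(x_0)|=o(\gamma)$, uniformly over $\theta\in\mathcal B$ and the step sizes, in each of these cases:*

*(a) $\ell_2$-PGD with any number of steps and $\epsilon\le m^{-\eta}\gamma/\Gamma$;*

*(b) $\ell_\infty$-PGD with a fixed number of steps, $m\le d$ and $\epsilon\le m^{-\eta}\gamma^{4/3}/\Gamma$.*

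The exponent $\eta$ can be taken arbitrarily small. For $m\le d\le m^{O(1)}$, the two attacks thus overestimate the radius in their own norms by at least $\gamma^{-1/2}$ and $\gamma^{-1/6}$, up to factors $m^{o(1)}$. We do not claim that the exponent $4/3$ is optimal.

**Comparison with ordinary networks.** One gradient step finds adversarial examples for random networks (Bartlett et al., 2021; Montanari & Wu, 2023) and for lazily trained ones (Wang et al., 2022). Those attacks use the large gradient of $f_{\theta_0}$, which is absent from (1). Discontinuous defenses are known to mask gradients in practice (Tramèr et al., 2020). Theorems 1 and 2 quantify this effect for the NTK.

### 3.3 Score-Based Attacks

The next result applies to any attack that only evaluates the model, including the SPSA and black-box attacks used by Zhou et al.

**Theorem 3.** *Under Assumption 1, fix $\tau\in(0,1)$ and let $m^{1+\eta}\gamma\le T\le d-n-2$. Suppose an attack knows the data, evaluates $F_{\theta_0}$ at no more than $T$ adaptively chosen points, and returns $v$ with $\|v\|\le(1-\tau)\epsilon_*\sqrt{d/T}$. Then the probability that $v$ lowers $F_{\theta_0}(x_0)$ by at least $\gamma$ tends to zero.*

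### 3.4 Time Complexity Analysis

Algorithm 1 uses $O(n)$ forward and backward passes. For fixed $n$ it costs $O(dm+Lm^2)$, the same order as one PGD step.

## 4 Few-shot Classification

We now apply the theorems to a two-way task. Let $\mu_+,\mu_-,\omega_0,\dots,\omega_n$ be independent and uniform on the unit sphere. A sample $x_i$ with label $y_i=\pm1$ is the normalization of $\sqrt\rho\,\mu_{y_i}+\sqrt{1-\rho}\,\omega_i$. The training labels $Y=(y_1,\dots,y_n)$ are balanced.

**Corollary 4.** *Let $\theta=\theta_0$, $\rho=d^{-\beta}$ and $m=\lceil d^\kappa\rceil$, where $0<\beta<1/2$ and $\kappa>2\beta$. With probability tending to one, $x_0$ is classified correctly and the following table holds. Here $\tau>0$ is any fixed number, and $C_0>0$ depends only on $L$ and $n$.*

| Width exponent | Distance to an adversarial example | $\ell_2$-PGD fails at radius |
|---|---|---|
| $2\beta<\kappa\le1$ | $(C_0+o(1))\rho^{3/2}\sqrt{m/d}$ | $d^{-\tau}\rho\sqrt{m/d}$ |
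| $1<\kappa<1+\beta$ | $(C_0+o(1))\rho^{3/2}\sqrt{m/d}$ | $d^{-\tau}\rho$ |
| $\kappa\ge1+\beta$ | $\rho\,d^{o(1)}$ | $d^{-\tau}\rho$ |

Judged by PGD, the model reaches the large-width radius $\rho$ once $m\approx d$. It actually does so only at $m\approx d/\rho$. For one hidden layer and one shot, $C_0=\frac{\pi}{\sqrt3}\big(\frac{\pi+1}{2\pi}\big)^{3/2}$.

## 5 Conclusion

At small margins, the jumps of the closed-form NTK adaptation determine its adversarial radius, and standard attacks miss them. Our proofs cover fully-connected networks near initialization. They do not determine the robustness of the trained convolutional models of Zhou et al., and we have run no experiments. They do supply an inexpensive attack to try on such models.

## Appendix A. Notation and Algorithm

Put $k=\gamma m$, so that $R=m^{-\eta}k^{3/2}/m$. Constants $C$ may change from line to line. "W.h.p." means that the failure probability is smaller than every power of $1/m$.

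We write $V\prec V'$, or $V=O_\prec(V')$, if $|V|\le m^\tau V'$ w.h.p. for every fixed $\tau>0$. We write $\approx$ for entrywise equality up to $O_\prec(m^{-1/2})$. Bounds involving $\theta$, $v$ or a set $S$ hold simultaneously for all of them.

Let $X=[x_0,\dots,x_n]$, and let $P_V$ be the projection onto the column span of $V$. The vector $y_S$ is $y$ with its entries outside $S$ set to zero. The symbol $\xi$ denotes a standard Gaussian vector independent of whatever is conditioned on.

We stack the hidden layers in $\mathbb R^{Lm}$, with superscripts denoting blocks. The matrix $W$ has $W^1$ as its first block, and $a$ occupies the last block; their other blocks are zero. The nilpotent matrix $A$ has subdiagonal blocks $A^2,\dots,A^L$. At $(\theta_0,x_i)$, let $z_i$ be the pre-activations and $D_i$ the diagonal matrix of gates. Define
$$U_i=(I-AD_i)^{-1},\quad M_i=U_iA,\quad p_i=(I-A^\top D_i)^{-1}a,\quad\delta_i=D_ip_i,\quad N=U_0W.$$
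We often omit the subscript $0$. The index $i$ refers to inputs and $j$ to coordinates.

Put $Z^h=[z_i^h]_i$ and $\Delta^h=[\delta_i^h]_i$, and let
$$K^0=\Sigma^0,\qquad K^h=\tfrac2m\sigma(Z^h)^\top\sigma(Z^h),\qquad B^h=\tfrac2m\Delta^{h\top}\Delta^h.$$
Let $\Omega_{ii'}$ multiply block $h$ by $1+K_{ii'}^{h-1}$. The chain rule gives
$$\Theta_{\theta_0}(x_i,x_{i'})=1+K_{ii'}^L+\tfrac2m\,\delta_i^\top\Omega_{ii'}\delta_{i'}, \tag{2}$$
and the same formula holds at other parameters and inputs. Finally, define
$$q_{ii'}=U_i\Omega_{ii'}\delta_{i'},\qquad q=\sum_{i=1}^n\bar c_iq_{0i},\qquad G_j=2\,\mathrm{sgn}(z_j)\,p_jq_j.$$

**Algorithm 1 (parameters $\lambda,\tau'>0$).**

1. Compute the pre-activations $z$ and the gains $G$.
2. Select $S_\lambda=\{j:z_j^2\le\lambda\gamma^2G_j\}$.
3. Return $v=-\frac{1+\tau'}{d}(I-P_X)N^\top z_{S_\lambda}$.

## Appendix B. Estimates at Initialization

We use three standard facts.

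*Norms.* W.h.p., $\|A\|\le C$, $\|a\|\le C\sqrt m$ and $\|W\|\le C\Gamma\sqrt m$. Hence $(I-AD')^{-1}$ is bounded for every gate pattern $D'$.

*Forward passes.* Given the lower layers, the rows of $Z^h$ are i.i.d. $N(0,K^{h-1})$. Concentration and induction give $K^h\approx\Sigma^h$. A nondegenerate Gaussian charges every orthant, so $\Sigma^h$, $\dot\Sigma^h$ and $\Pi^h$ for $h\le L$, and also $\Theta^{L+1}$, have positive definite limits. Thus $\bar c$ has a nonzero limit. By considering orthants in which exactly one training gate is open, we see that $\Lambda$ and $\nu_2,\dots,\nu_L$ have positive limits.

*Gaussian conditioning* (Bayati & Montanari, 2011). Suppose a Gaussian matrix $A'$ with i.i.d. centered entries is observed through $A'V$ and $A'^\top V'$. Suppose each column of $V$ and $V'$ depends only on earlier observations and independent randomness. Then, given the observations, $(I-P_{V'})A'(I-P_V)$ has the same law as if $A'$ were an independent copy.

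**Lemma 5.** *W.h.p., $|S|\le C(m\|(z_i)_S\|)^{2/3}+C\log^2m$ for all $i$ and $S$.*

*Proof.* Chernoff's bound at dyadic scales shows that, for every $u>0$, at most $Cmu+C\log^2m$ entries of $z_i$ lie in $[-u,u]$. For $u=\|(z_i)_S\|\sqrt{2/|S|}$, at least half the entries indexed by $S$ lie there. Rearranging gives the claim. ∎

Let $\mathcal F$ be generated by $z_0,\dots,z_n$ and $a$.

**Lemma 6.** *Let $y$ be $\mathcal F$-measurable with $\|y\|_\infty\prec1$. Let $V$ be a product of boundedly many factors, each equal to $A$, $A^\top$ or an $\mathcal F$-measurable diagonal matrix that is bounded w.h.p. Then $\|Vy\|_\infty\prec1$. In particular, $p_i$, $q_{ii'}$, $G$ and $Nx_i$ have entries $O_\prec(1)$.*

*Proof.* Write $\Phi=\sigma(Z^{h-1})$. Given $\mathcal F$, we have
$$A^h=\hat A^h+(Z^h-\hat A^h\Phi)(\Phi^\top\Phi)^{-1}\Phi^\top,$$
where $\hat A$ is an independent copy of $A$. Expanding, $Vy$ is a linear combination of boundedly many vectors $\hat Vy'$. Here $\hat V$ is a product of the same type in $\hat A$, and $y'$ is $y$ or a block of some $z_i$ or $\sigma(z_i)$. The coefficients are products of entries of $(\Phi^\top\Phi/m)^{-1}$ and of inner products of such vectors divided by $m$. They are therefore $O_\prec(1)$.

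The law of $\hat A$ is invariant under conjugation by diagonal sign matrices. Hence $\mathbb E[\hat V\mid\mathcal F]$ is diagonal, and the conditional mean of $(\hat Vy')_j$ is $O(\|y'\|_\infty)$.

This entry is a polynomial of bounded degree in standard Gaussians, with gradient norm at most $C(1+\|\hat A\|)^C\|y'\|/\sqrt m$. The Gaussian Poincaré inequality bounds its variance by $C\|y'\|_\infty^2$. Hypercontractivity then bounds every fixed moment, and a union bound over $j$ finishes the proof. ∎

**Lemma 7.** *For all $s$ and all unit vectors $y,y'$ with at most $s$ nonzero entries,*
$$\big|\|N^\top y\|-\sqrt d\,\big|\prec\Gamma\sqrt s,\qquad |y^\top M_iy'|\prec\sqrt{s/m}.$$

*Proof.* It suffices to take $i=0$. Put $\ell=\sqrt s\log m$. If $\ell>\sqrt m$, the norm bounds suffice, so assume $\ell\le\sqrt m$. Condition on $z$. W.h.p., $\|z\|_\infty\le\log m$, $\|\sigma(z^h)\|\asymp\sqrt m$, and each layer has $m/2+O(\sqrt m\log m)$ open gates.

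Fix $y,y'$ and let $r=U^\top y$. Then $r^L=y^L$ and $r^{h-1}=y^{h-1}+D^{h-1}A^{h\top}r^h$. Since $z^h=A^hD^{h-1}z^{h-1}$, we have
$$\langle z^h,r^h\rangle=\sum_{h'\ge h}\langle z^{h'},y^{h'}\rangle=O(\ell).$$
Condition also on $A^{h+1},\dots,A^L$, and write $g=\sigma(z^{h-1})$. Then
$$A^{h\top}r^h=\frac{\langle z^h,r^h\rangle}{\|g\|^2}\,g+\sqrt{2/m}\,\|r^h\|(I-P_g)\xi.$$
By downward induction, outside an event of probability $Ce^{-\ell^2/C}$,
$$\|r^{h-1}\|^2=\|y^{h-1}\|^2+\|r^h\|^2+O(\ell/\sqrt m),\qquad\langle y'^{\,h-1},A^{h\top}r^h\rangle=O(\ell/\sqrt m).$$
Summing over $h$ gives $\|r^1\|=1+O(\ell/\sqrt m)$ and $y^\top My'=O(\ell/\sqrt m)$. Likewise,
$$N^\top y=\langle z^1,r^1\rangle x_0+\|r^1\|(I-P_{x_0})\xi$$
has norm $\|r^1\|\sqrt d+O(\ell)=\sqrt d+O(\Gamma\ell)$.

The pairs $(y,y')$ have a $1/m$-net of size $e^{O(s\log m)}$. A union bound over this net and over $s$, followed by the norm bounds, proves the lemma. ∎

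**Lemma 8.** *We have $B^h\approx\Pi^h$. For each fixed $\lambda>0$, with errors $o(1)$ in probability,*
$$\frac1k\sum_{j\in S_\lambda}G_j=\frac{\Lambda\lambda^{1/2}}{\sqrt{2\pi}}+o(1),\qquad\frac{\|z_{S_\lambda}\|^2}{k\gamma^2}=\frac{\Lambda\lambda^{3/2}}{3\sqrt{2\pi}}+o(1).$$

*Proof.* We approximate $p$ and $q$ by functions of conditionally i.i.d. Gaussian rows. Averages of polynomially bounded functions of these rows concentrate at rate $O_\prec(m^{-1/2})$. Replacing $K^{h-1}$ by $\Sigma^{h-1}$ changes their expectations by the same order.

*Backward passes.* We claim that $[p_i^h]_i\approx\Psi^h$, where $\Psi^h$ has i.i.d. $N(0,\Pi^{h+1})$ rows and is independent of all $z_i$. For $h=L$, this holds because $p_i^L=a$.

If the claim holds for $h$, averaging gives $B^h\approx\Pi^h$ and $Z^{h\top}\Delta^h/m\approx0$. Condition on $\mathcal F$ and $A^{h+1},\dots,A^L$. With $\Phi=\sigma(Z^{h-1})$ and a fresh standard Gaussian matrix $\Xi$,
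$$[p_i^{h-1}]_i=A^{h\top}\Delta^h=\Phi(\Phi^\top\Phi)^{-1}Z^{h\top}\Delta^h+(I-P_\Phi)\Xi(B^h)^{1/2}\approx\Xi(\Pi^h)^{1/2}.$$
This proves the claim for $h-1$.

*The vector $q$.* We next claim that
$$q^h\approx\sum_i\bar c_i\Theta^h_{0i}\delta_i^h+\nu_h\xi,$$
with $\xi$ independent of all $z_i$ and all $\Psi^{h'}$. For $h=1$, this is the definition. For $h>1$, we have
$$q^h=A^hw+\sum_i\bar c_i(1+K_{0i}^{h-1})\delta_i^h,\qquad w=D^{h-1}q^{h-1}.$$
The induction hypothesis and averaging give
$$\Phi^\top w/m\approx0,\qquad\tfrac2m\|w\|^2\approx\nu_h^2,\qquad\tfrac2m[p_i^{h-1}]_i^\top w\approx\Pi^hc',$$
where $c'_0=0$ and $c'_i=\bar c_i\dot\Sigma_{0i}^{h-1}\Theta_{0i}^{h-1}$ for $i\ge1$.

Condition on all $z_i$, $p_i$, $\Psi^{h'}$ and on $A^2,\dots,A^{h-1}$. This determines $w$, and reveals $A^h$ only through $A^h\Phi$ and $A^{h\top}\Delta^h$. With $w'=(I-P_\Phi)w$,
$$A^hw=Z^h(\Phi^\top\Phi)^{-1}\Phi^\top w+\Delta^h(\Delta^{h\top}\Delta^h)^{-1}[p_i^{h-1}]_i^\top w'+\sqrt{2/m}\,\|w'\|(I-P_{\Delta^h})\xi.$$
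Thus $A^hw\approx\Delta^hc'+\nu_h\xi$. The recursion for $\Theta^h$ now proves the claim.

*The sums.* In layer $h$, we have shown that $G_j\approx\mathrm{sgn}(z_j)J_j$, where the pairs $(z_j,J_j)$ are i.i.d. given $Z^1,\dots,Z^{h-1}$. Their law is that of $(\zeta_0^h,2\psi_0^hQ^h)$, with covariance $K^{h-1}$ for $\zeta^h$. Given $z_j$, the law of $J_j$ is a finite mixture over the training gates, with weights continuous in $z_j$ and $K^{h-1}$.

For fixed $J$, the condition $z^2\le\lambda\gamma^2\mathrm{sgn}(z)J$ defines an interval of length $\gamma\sqrt{\lambda|J|}$ with one end at zero. The integrals of $|J|$ and $z^2/\gamma^2$ over this interval are
$$\gamma\lambda^{1/2}|J|^{3/2}\qquad\text{and}\qquad\gamma\lambda^{3/2}|J|^{3/2}/3.$$
The density of $z_j$ at zero tends to $1/\sqrt{2\pi}$. Dominated convergence therefore gives the stated means when $G_j$ is replaced by $\mathrm{sgn}(z_j)J_j$. The variances are $O(1/k)$.

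Both sums are nondecreasing in each $G_j$. To pass to the true $G_j$, apply the same computation to $\mathrm{sgn}(z_j)J_j\pm\tau$ and let $\tau\downarrow0$. ∎

## Appendix C. Proof of Theorem 1

Let $\tilde z$ and $\tilde D$ be the pre-activations and gates at $(\theta,x_0+v)$. Let $S=S(\theta,v)$ be the set where $\tilde D\ne D$.

**Lemma 9.** *The following hold uniformly over $\theta\in\mathcal B$ and $\Gamma\|v\|\le m^{-\eta/3}\gamma$.*

*(i) There is a vector $e$ supported on $S$ such that, w.h.p.,*
$$\|\tilde z-z-Nv-Me\|\le CR,\qquad\max(\|z_S\|,\|e\|)\le(1+o(1))\|(Nv)_S\|+CR.$$

*(ii) Both $\Theta_\theta(x_i,x_{i'})-\Theta_{ii'}^{L+1}$ and $\|c-\bar c\|$ are $O_\prec(m^{-1/2}+m^{-2\eta/3}\gamma)$.*

*(iii) If $|S|\le Ck$, then*
$$F_\theta(x_0)-F_\theta(x_0+v)=\frac1m\sum_{j\in S}G_j+O_\prec(m^{-\eta/3}\gamma).$$

*Proof.* Layer by layer, the norm bounds give
$$\|\tilde z-z\|\le C(\Gamma\|v\|\sqrt m+R). \tag{3}$$
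They also give $\|\tilde z-W(x_0+v)-A\sigma(\tilde z)\|\le CR$. Put $e=(\tilde D-D)\tilde z$, so that $\sigma(\tilde z)=D\tilde z+e$. Subtracting $z=Wx_0+ADz$ and multiplying by $U$ gives the first inequality of (i).

On $S$, both $|z_j|$ and $|e_j|$ are at most $|\tilde z_j-z_j|$. By (3) and Lemma 5, $|S|\le C\gamma^{2/3}m$. Lemma 7 then gives $\|(Me)_S\|=o(\|e\|)$. Absorbing this term proves the second inequality.

Applying (3) with $v=0$ and Lemma 5 at each unperturbed $x_i$ shows that at most $Cm^{-2\eta/3}k$ gates change there.

We next record the effect of changing the gates alone. For any $y$, put $g=(I-A^\top D)^{-1}y$ and $\tilde g=(I-A^\top\tilde D)^{-1}y$. Then
$$\tilde g-g=M^\top(\tilde D-D)\tilde g,\qquad\tilde D\tilde g-Dg=U^\top(\tilde D-D)\tilde g. \tag{4}$$
If $\|g\|_\infty\prec1$ and $|S|\le s\le Ck$, then (4) and Lemma 7 give
$$\|\tilde g_S\|\prec\sqrt s,\qquad\|(\tilde g-g)_S\|\prec s/\sqrt m,\qquad\|\tilde D\tilde g-Dg\|\prec\sqrt s. \tag{5}$$
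The same holds at every $x_i$.

Now perturb (2). By (3), the $K^h$ change by $O(\Gamma\|v\|+R/\sqrt m)$. With the gates fixed, changing the weights moves each $\delta_i$ by $O(R)$. Suppose $s,s'\le Ck$ gates change at the two arguments. Expanding the bilinear form in (2), and using (4) and (5) with $y=a$, the kernel changes by
$$\frac2m\Big[q_{ii'}^\top(\tilde D_i-D_i)p_i+q_{i'i}^\top(\tilde D_{i'}-D_{i'})p_{i'}\Big]+O_\prec\Big(\frac{\sqrt{ss'}}m+\Big(\frac{s+s'}m\Big)^{3/2}+\Gamma\|v\|+\frac R{\sqrt m}\Big).$$
By Lemma 6, the two main terms are $O_\prec(s/m)$ and $O_\prec(s'/m)$.

Taking $v=0$ proves the kernel bound in (ii), since $K^h\approx\Sigma^h$ and $B^h\approx\Pi^h$. The bound on $c$ follows because $c$ is a smooth function of the positive definite matrix $H$.

For (iii), take $s\le Ck$ and $s'\le Cm^{-2\eta/3}k$. On $S$, the diagonal of $\tilde D-D$ is $-\mathrm{sgn}(z_j)$. Hence
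$$\Theta_\theta(x_0,x_i)-\Theta_\theta(x_0+v,x_i)=\frac2m\sum_{j\in S}\mathrm{sgn}(z_j)\,p_j(q_{0i})_j+O_\prec(m^{-\eta/3}\gamma).$$
This expression is $O_\prec(\gamma)$. By (ii), we may replace $c_i$ by $\bar c_i$ when summing over $i$. ∎

We now prove the theorem. Put $\lambda_*=2\pi/\Lambda^2$, so that $d\epsilon_*^2=\lambda_*\gamma^2k/3$. By Lemma 8,
$$\sum_{j\in S_{\lambda_*}}G_j=(1+o(1))k,\qquad\|z_{S_{\lambda_*}}\|^2=(1+o(1))\,d\epsilon_*^2.$$
If $\|v\|\le2\epsilon_*$, then $\Gamma\|v\|\le Cm^{-\eta/2}\gamma$, so Lemma 9 applies. Together with Lemma 7, it gives
$$\|z_S\|\le(1+o(1))\sqrt d\,\|v\|+m^{-\eta/3}\gamma\sqrt{|S|}+CR.$$
Lemma 5 now yields $|S|\le Ck+o(k^{2/3}|S|^{1/3})$. Consequently,
$$|S|\le Ck,\qquad\|z_S\|\le\sqrt d\,\big(\|v\|+o(\epsilon_*)\big). \tag{6}$$

**Lower bound.** The set $S_{\lambda_*}$ maximizes $\sum_{j\in S}\big(G_j-z_j^2/(\lambda_*\gamma^2)\big)$ over all sets $S$. If $\|v\|\le(1-\tau)\epsilon_*$, it follows from (6) that
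$$\sum_{j\in S}G_j\le k\Big(1-\frac{1-(1-\tau)^2}{3}+o(1)\Big).$$
By Lemma 9(iii), the score falls by less than $\gamma$.

**Upper bound.** Fix $\lambda>\lim\lambda_*$ and $\tau'>0$ with $(1+\tau')(\lambda/\lim\lambda_*)^{3/4}<1+\tau$. Let $v$ be the output of Algorithm 1. Lemmas 5 and 8 give $|S_\lambda|\le Ck$, and Lemmas 7 and 8 give $\|v\|\le(1+\tau)\epsilon_*$.

By (6), the set $E=S\cup S_\lambda$ has at most $Ck$ elements. Let $N_E$ consist of the rows of $N$ indexed by $E$. Lemma 6 gives $\|N_EP_X\|^2\prec k$, so Lemma 7 implies
$$\big\|d^{-1}N_E(I-P_X)N_E^\top-I\big\|\prec m^{-\eta/2}.$$
Lemma 7 also gives $\|(Me)_E\|\prec\sqrt\gamma\,\|e\|$. By Lemma 9(i), therefore,
$$(\tilde z-z)_E=-(1+\tau')z_{S_\lambda}+e',\qquad\|e'\|\prec m^{-\eta/2}k^{3/2}/m.$$
On $S\setminus S_\lambda$ we must have $|z_j|\le|e'_j|$. On $S_\lambda\setminus S$ we must have $\tau'|z_j|\le|e'_j|$. Lemma 5 thus gives $|S\triangle S_\lambda|\prec m^{-\eta/3}k$. Since $\|G\|_\infty\prec1$, Lemmas 8 and 9(iii) show that the score falls by
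$$\big(\sqrt{\lambda/\lambda_*}+o(1)\big)\gamma>\gamma.$$

Finally, let $O$ be an orthogonal matrix fixing the data. Replacing $W^1$ by $W^1O$ preserves the law of the network and replaces $v$ by $O^\top v$. Hence $v/\|v\|$ is uniform on the unit sphere of the orthogonal complement of the data. This gives the $\ell_\infty$ bound. ∎

## Appendix D. Proof of Theorem 2

Differentiating (2) with the gates fixed gives
$$\nabla F_{\theta_0}(x_0)=\sum_ic_iB_{0i}^1x_i+\frac2mW^\top r,\qquad r=D(I-A^\top D)^{-1}y,\qquad y^h=\sum_ic_iB_{0i}^{h+1}\sigma(z_i^h), \tag{7}$$
where $B^{L+1}=1$. The same formula holds at other parameters and inputs. Let $u$ be the right side of (7) with $c$ and $B^h$ replaced by $\bar c$ and $\Pi^h$. From now on, $r$ and $y$ refer to this version.

**Lemma 10.** *(i) W.h.p., $\|r^1\|\asymp\sqrt m$ and $\|u\|\asymp\Gamma$.*

*(ii) For $\hat u=u/\|u\|$ and for $\hat u=\mathrm{sgn}(u)/\sqrt d$, we have $\|N\hat u\|_\infty\prec\Gamma$.*

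*(iii) In the setting of Lemma 9, if $|S|\le k$, then $\|\nabla F_\theta(x_0+v)-u\|\prec\Gamma\sqrt\gamma$.*

*Proof.* (i) The upper bounds follow from the norm bounds. Averaging gives
$$\|r^L\|^2/m\approx\mathbb E\Big[\chi_0^L\Big(\sum_i\bar c_i\sigma(\zeta_i^L)\Big)^2\Big],$$
which has a positive limit. Given $\mathcal F$ and $A^{h+1},\dots,A^L$, the vector $r^{h-1}$ is a fixed vector plus $\sqrt{2/m}\,\|r^h\|D^{h-1}(I-P_\Phi)\xi$. Project onto $\operatorname{range}(D^{h-1})\cap\operatorname{range}(\Phi)^\perp$, which has dimension at least $m/3$. This gives $\|r^{h-1}\|\ge\|r^h\|/C$, and hence $\|r^1\|\ge\sqrt m/C$.

Given $\mathcal F$ and $A$, the vector $P_Xu$ is fixed and
$$(I-P_X)u=\tfrac2m\|r^1\|(I-P_X)\xi. \tag{8}$$
Thus $\|u\|\ge\sqrt{d/m}/C$.

It remains to show $\|u\|\ge1/C$. Choose $i\ge1$ with $\lim\bar c_i\ne0$. Let $x^*$ lie in the span of the data, with $\langle x^*,x_{i'}\rangle=\mathbf 1\{i'=i\}$. Put
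$$w=Nx^*,\qquad\phi_{i'}^0=\langle x^*,x_{i'}\rangle,\qquad\phi_{i'}^h=\tfrac2m\langle\sigma(z_{i'}^h),D^hw^h\rangle.$$
Given the lower layers, the rows of $(Z^h,w^h)$ are i.i.d. Gaussian with cross-covariance $\phi^{h-1}$. Gaussian integration by parts gives
$$\phi_{i'}^h=\dot\Sigma_{0i'}^h\phi_{i'}^{h-1}+O(|\phi_0^{h-1}|)+O_\prec(m^{-1/2}).$$
Therefore $\phi_{i'}^h=o(1)$ for $i'\ne i$, and $\phi_i^h\ge-o(1)$. It follows that
$$|\langle u,x^*\rangle|=\Big|\sum_{h=0}^L\sum_{i'}\bar c_{i'}\Pi_{0i'}^{h+1}\phi_{i'}^h\Big|\ge|\bar c_i|\Pi_{0i}^1-o(1).$$
Since $\|x^*\|\le C$, this proves (i).

(ii) Condition on $\mathcal F$, $A$ and $W^{1\top}r^1$, which determine $\hat u$. Then
$$W^1\hat u=W^1P_X\hat u+P_{r^1}W^1(I-P_X)\hat u+\|(I-P_X)\hat u\|\,(I-P_{r^1})\xi.$$
By (i) and (8), this is the sum of three vectors: a bounded combination of the $z_i^1$, an $O_\prec(\Gamma)$ multiple of $r^1$, and a multiple of $\xi$ with coefficient at most one. Apply $U$. Lemma 6 controls the first two, and the third has Gaussian entries of bounded variance.

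(iii) By (5) and Lemmas 8 and 9, the coefficients $c$ and $B^h$ at $(\theta,x_0+v)$ differ from $\bar c$ and $\Pi^h$ by $O_\prec(\sqrt\gamma)$. Since $R\le\sqrt k$, the vector $y$ changes by $O_\prec(\sqrt k)$ in norm. By Lemma 6 and (5), so does $r$. The claim follows from $\|W\|\le C\Gamma\sqrt m$ and the fact that $W$ moves by at most $R$. ∎

We now show by induction that every iterate has $|S|\le k$. For $v_0=0$, the proof of Lemma 9 gave $|S|\le Cm^{-2\eta/3}k$. Suppose the claim holds up to step $l$. We first show that
$$v_{l+1}=-\alpha\hat u+v',\qquad0\le\alpha\le2\epsilon,\qquad\|v'\|\prec m^{-\eta}\gamma^{3/2}/\Gamma. \tag{9}$$

In case (a), the projection only rescales. Hence $-v_{l+1}$ is a nonnegative combination of earlier gradients. By Lemma 10, each of them is within $O_\prec(\sqrt\gamma)\|u\|$ of $u$. This gives (9) with $\hat u=u/\|u\|$ and $\|v'\|\prec\epsilon\sqrt\gamma$.

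In case (b), (8) shows that all but $2(n+1)$ coordinates of $u$ are conditionally Gaussian with variance at least $1/(Cm)$. By Markov's inequality, with probability tending to one, at most $\gamma^{1/3}d\log m$ coordinates have size at most $\gamma^{1/3}/\sqrt m$.

Since $m\le d$, the squared error in Lemma 10(iii) is $O_\prec(\gamma d/m)$. Each gradient therefore differs from $u$ in sign on $O_\prec(\gamma^{1/3}d)$ coordinates. Outside the union of these boundedly many sets, $v_{l+1}$ equals $-\alpha\,\mathrm{sgn}(u)/\sqrt d$ for a common $\alpha\le\epsilon$. Thus $\|v'\|\prec\epsilon\gamma^{1/6}$, which gives (9).

From (9) and $\|N\|\le C\Gamma\sqrt m$ we get $\|Nv'\|\prec R$. Lemmas 9(i) and 10(ii) then give, for the new iterate,
$$\|z_S\|\prec m^{-\eta}\gamma\sqrt{|S|}+R.$$
By Lemma 5,
$$|S|\prec(m^{-\eta}k)^{2/3}|S|^{1/3}+m^{-2\eta/3}k,\qquad\text{and hence}\qquad|S|\prec m^{-2\eta/3}k.$$
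All these estimates hold on one event that does not depend on $l$, so the induction closes. Lemma 9(iii) and $\|G\|_\infty\prec1$ complete the proof. ∎

## Appendix E. Proof of Theorem 3

Put $d'=T+n+2$. Start with an orthonormal basis of the span of the data. For each query, and then for the output, add one orthonormal vector so that the point lies in the span. We may assume exactly $T$ queries are made. Let $V\in\mathbb R^{d\times d'}$ hold the resulting basis.

The value $F_{\theta_0}(x)$ depends on $W^1$ only through $W^1X$ and $W^1x$. Thus each column of $V$ is determined by the images of the earlier columns under $W^1$, together with randomness independent of $W^1$. By Gaussian conditioning, $W^1V$ is a standard Gaussian matrix independent of $A$ and $a$.

On the range of $V$, the score is exactly that of a network with input dimension $d'$ and first layer $W^1V$. This network satisfies Assumption 1 with the same $\Lambda$. Theorem 1, applied with $\tau/2$, shows that its radius is at least $(1-\tau/2)\epsilon_*\sqrt{d/d'}$. For large $m$, this exceeds $\|v\|$. ∎

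## Appendix F. Proof of Corollary 4

By symmetry, assume $y_0=1$. With probability tending to one,
$$\langle x_i,x_{i'}\rangle=\rho\,\mathbf 1\{y_i=y_{i'}\}+o(\rho)\qquad(i\ne i').$$
We condition on such data. The limiting NTK is a function $\Theta_\infty$ of the inner product, smooth near zero, with $\Theta_\infty'(0)>0$. Since $m^{-1/2}=o(\rho)$, all empirical kernel values are within $o(\rho)$ of their ideal values $\Theta_\infty(1)$, $\Theta_\infty(\rho)$ or $\Theta_\infty(0)$.

The balanced vector $Y$ is an eigenvector of the ideal kernel matrix. Hence $c=c_*Y+o(\rho)$ for a deterministic scalar $c_*$ with a positive limit, and
$$F_{\theta_0}(x_0)=(1+o(1))\gamma,\qquad\gamma=\tfrac n2\,c_*\Theta_\infty'(0)\,\rho.$$

If $\kappa<1+\beta$, Assumption 1 holds for all small $\eta$. Apply Theorem 1 at the margins $(1\pm\tau')\gamma$ and let $\tau'\downarrow0$. This gives the distance in the first two rows. The factor $c_*$ cancels in $\gamma^{3/2}/\Lambda$, so $C_0$ depends only on $L$ and $n$. Theorem 2(a) gives the PGD entries.

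If $\kappa\ge1+\beta$, pad the input to dimension $\lceil m^{1+\eta}\gamma\rceil$ with fresh Gaussian columns. Padding can only decrease the radius. Theorem 1 then gives the lower bound $\rho m^{-\eta/2}/C$ for every small $\eta$, which also gives the PGD entry.

For the upper bound, normalize $x_0-\rho\sum_{i\ge1}y_ix_i$. This point is within $O(\rho)$ of $x_0$. Its inner product with $x_i$ is $\rho\,\mathbf 1\{y_i=-1\}+o(\rho)$, so the computation above shows that its score is negative.

For $L=1$ and $n=2$, we have $\Theta_\infty'(0)=1+1/\pi$ and $\Lambda=(1+o(1))(2c_*)^{3/2}\sqrt{2/\pi}$. Substituting into $\epsilon_*$ gives the stated value of $C_0$. ∎
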